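# The integrality gap of the $S$-labeling problem on graphs of bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $S$-labeling problem, also called min sum vertex cover, the nodes of a graph are numbered and every edge pays the smaller number among its end-nodes. Sinnl gave a Mixed-Integer Programming (MIP) formulation and proved that its Linear Programming (LP) relaxation is exact for paths, cycles and perfect $n$-ary trees. On unrestricted graphs, the integrality gap is known to be $16/9$.

We determine how the gap depends on the maximum degree. For every $\Delta\ge2$, its supremum over graphs with maximum degree at most $\Delta$ and at least $6\Delta^5$ edges is exactly $\gamma_\Delta$, the squared norm of an explicit $\Delta\times\Delta$ matrix. For instance, $\gamma_2=(7+\sqrt{13})/9$ and $\gamma_3\approx1.269$. The upper bound comes from a new randomized rounding, which gives a $(\gamma_\Delta+\varepsilon)$-approximation for fixed $\Delta$ and $\varepsilon>0$. Without the restriction on the number of edges, the worst gap is $16/9-(64\pi^2/81+o(1))/\ln^2\Delta$ as $\Delta\to\infty$, and this remains true after all of Sinnl's triangle inequalities are added. We also prove that there is no gap for caterpillars, which Sinnl left open.

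## 1. Introduction and motivation

Many graph labeling problems ask for an order of the nodes that serves the edges as early as possible. Exact solvers for them rely on LP bounds, so it matters how good these bounds are on the sparse graphs that make up most benchmarks. We study this question for the following problem.

**Definition 1 (The $S$-labeling problem).** A *labeling* of a simple graph $G=(V,E)$ is a bijection $\phi:V\to\{1,\dots,|V|\}$. Its *value* is $\sum_{\{u,v\}\in E}\min\{\phi(u),\phi(v)\}$. The task is to find the smallest value $SL(G)$ of a labeling.

Under this name the problem is due to Vialette [14]. Fertin, Rusu and Vialette [9] gave polynomial-time algorithms for caterpillars and split graphs. Sinnl [12] built a branch-and-cut framework on two MIP-formulations of equal strength, (F1) and (F2), and on a family of triangle inequalities. He showed that the LP-relaxation is exact for paths, cycles and perfect $n$-ary trees. His experiments found small gaps on two grids and a lobster. They found none on caterpillars, for which he left the question open.

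The same problem is studied as *min sum vertex cover*. Feige, Lovász and Tetali [8] gave a 2-approximation. Bansal, Batra, Farhadi and Tetali [2] proved that the time-indexed relaxation, which is that of (F2) in slightly different variables, has integrality gap $16/9$. Their lower bound uses disjoint cliques of unbounded size, and their rounding treats the nodes independently. For maximum degree $\Delta$, Biniaz, De Carufel, Maheshwari, Odak and Smid [3] recently obtained the approximation ratio
$$R_\Delta=\max_{1\le k\le\Delta}\frac{k(\Delta-1)}{\Delta-1+(k-1)^2},$$
provided that a minimum vertex cover is given. To our knowledge, the integrality gap under a degree bound had not been determined for any $\Delta\ge 2$.

**Contribution and paper outline.** Let $C=C_\Delta$ be the $\Delta\times\Delta$ matrix with
$$C_{jk}=\frac{2k}{j(j+1)}\quad(k\le j),\qquad C_{jk}=0\quad(k>j),$$
and let $\gamma_\Delta$ be the largest eigenvalue of $CC^T$. Table 1 lists some values.

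| $\Delta$ | 2 | 3 | 4 | 5 | 6 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $\gamma_\Delta$ | 1.178 | 1.269 | 1.326 | 1.366 | 1.395 | 1.465 | 16/9 |
| $R_\Delta$ [3] | 1 | 1.333 | 1.500 | 1.600 | 1.667 | 2.077 | $\infty$ |

*Table 1: The constants $\gamma_\Delta$ and $R_\Delta$, rounded to three decimals.*

Section 2 recalls (F2) and relates its integer and fractional values to Euclidean norms.

Section 3 contains the main result. Over graphs with maximum degree at most $\Delta$ and at least $6\Delta^5$ edges, the integrality gap has supremum exactly $\gamma_\Delta$. The lower bound again uses disjoint cliques, now in optimal proportions. The main step is to show that no other large graph is worse, and for this we round by comparing the two end-nodes of each edge. For fixed $\Delta\ge3$, the resulting randomized approximation ratio is below both $16/9$ and $R_\Delta$, and no minimum vertex cover is needed.

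Section 4 finds the rate at which the gap tends to $16/9$, including the leading constant, for graphs of all sizes. It also shows that the triangle inequalities do not change this constant. Section 5 settles the question on caterpillars, and Section 6 lists open problems.

## 2. The MIP-formulation and its LP-relaxation

Throughout, $G$ is a simple graph, not necessarily connected, with $m\ge1$ edges and maximum degree at most $\Delta$. The set of edges at node $v$ is $\delta(v)$. Norms are Euclidean, and $t_+=\max\{t,0\}$.

With $k$ ranging over the labels, formulation (F2) of [12] is
$$
\begin{aligned}
\min\ &\sum_{e\in E}\sum_k k\,d_e^k\\
\text{s.t. }&\sum_v x_v^k=1\ \ \forall k,\qquad \sum_k x_v^k=1\ \ \forall v,\qquad \sum_k d_e^k=1\ \ \forall e,\\
&d_e^k\le x_u^k+x_v^k\qquad\forall k,\ \forall e=\{u,v\},
\end{aligned}
$$
with binary variables. We write $z_{LP}(G)$ for the value of its LP-relaxation. The *gap* of $G$ is $SL(G)/z_{LP}(G)$.

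For a triangle $T$ of $G$ and a set $K$ of labels, the *triangle inequality* of [12] reads
$$\sum_{k\in K}\sum_{e\in E(T)}d_e^k\le1+\sum_{k\in K}\sum_{v\in V(T)}x_v^k .$$

### 2.1. Profiles

It is standard to view a labeling as a partition of the edges into stars [3, 7]. An *assignment* gives every edge to one of its end-nodes. The *load* $o_v$ is the number of edges given to $v$. The *profile* of the assignment is the vector $n\in\mathbb R^\Delta$ with $n_j=|\{v:o_v\ge j\}|$, and its entries sum to $m$. A labeling *induces* the assignment that gives each edge to the end-node with the smaller label.

Let $\psi$ be the piecewise linear function that agrees with $t(t+1)/2$ at the nonnegative integers. It is convex, and
$$\psi(t)=\min\Big\{\sum_{k\ge1}ka_k:\ 0\le a_k\le1,\ \sum_ka_k=t\Big\}\ \ge\ \frac{t(t+1)}2 .$$

**Lemma 1.** *Consider an assignment with profile $n$. Labeling the nodes by nonincreasing load gives value at most $\sum_j\psi(n_j)=(\|n\|^2+m)/2$. Every labeling that induces the assignment has at least this value.*

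*Proof.* The value of a labeling $\phi$ is at most $\sum_v\phi(v)o_v=\sum_j\sum_{v:o_v\ge j}\phi(v)$, with equality if $\phi$ induces the assignment. The $j$-th inner sum is at least $\psi(n_j)$, with equality if the nodes are sorted by load. ∎

A *star* is a pair $(v,F)$ with $\emptyset\ne F\subseteq\delta(v)$. A *fractional star partition* consists of weights $w_{v,F}\ge0$ such that, for each edge, the stars containing it have total weight one. Its *profile* is the vector $b\in\mathbb R^\Delta$ with $b_j=\sum_{(v,F):|F|\ge j}w_{v,F}$. Again the entries sum to $m$.

**Lemma 2.** *A fractional star partition whose profile satisfies*
$$z_{LP}(G)\ \ge\ \sum_j\psi(b_j)\ \ge\ \frac{\|b\|^2+m}2\ \ge\ \frac{m^2}{2\Delta}$$
*can be computed in polynomial time.*

*Proof.* Take an optimal LP solution. For $e=\{u,v\}$, split $d_e^k=d_{e,u}^k+d_{e,v}^k$ with $0\le d^k_{e,u}\le x_u^k$ and $0\le d^k_{e,v}\le x_v^k$. Let $w^k_{v,F}$ be the length of the set of $t\in(0,x_v^k]$ for which $\{e\in\delta(v):d^k_{e,v}\ge t\}=F$. For given $v$ and $k$, at most $\Delta$ of these numbers are nonzero, and $\sum_{F\ni e}w^k_{v,F}=d^k_{e,v}$. Hence $w=\sum_kw^k$ is a fractional star partition.

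Put $a_j^k=\sum_{(v,F):|F|\ge j}w^k_{v,F}$. Then $a_j^k\le\sum_vx_v^k=1$, $\sum_ka_j^k=b_j$ and $\sum_ja_j^k=\sum_ed_e^k$. Therefore
$$z_{LP}(G)=\sum_j\sum_kk\,a_j^k\ge\sum_j\psi(b_j).$$
The other two inequalities follow from $\psi(t)\ge t(t+1)/2$ and Cauchy–Schwarz. ∎

**Lemma 3.** *Let $b^\circ_j$ be half the number of nodes of degree at least $j$. Then $z_{LP}(G)\le\sum_j\psi(b_j^\circ)$.*

*Proof.* Sort the nodes as $v_1,v_2,\dots$ by nonincreasing degree. Give $v_i$ one half of label $\lceil i/2\rceil$ and one half of label $\lceil(|V|+i)/2\rceil$. For each edge $e$ and each of its end-nodes $v_i$, add $1/2$ to $d_e^{\lceil i/2\rceil}$. This solution is feasible, and its cost is
$$\frac12\sum_i\deg(v_i)\lceil i/2\rceil=\sum_j\frac12\sum_{i\le2b_j^\circ}\lceil i/2\rceil=\sum_j\psi(b^\circ_j).\qquad∎$$

### 2.2. The matrix $C$

Call a vector *monotone* if it is nonnegative and nonincreasing. All profiles are monotone. Entries beyond the length of a vector are taken to be zero.

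Summing the first $j$ rows of $C$ gives the vector with entries $2(1-\frac k{j+1})_+$. Hence
$$(C^Tb)_k=\sum_j(b_j-b_{j+1})\cdot2\Big(1-\frac k{j+1}\Big)_+ . \tag{1}$$
For $h\in\mathbb R^\Delta$ define
$$g_h(i)=h_1+\dots+h_i,\qquad \hat g_h(j)=\frac2{j+1}\sum_{i=0}^jg_h(i)=\sum_k2\Big(1-\frac k{j+1}\Big)_+h_k .$$
Then (1) gives
$$\sum_j(b_j-b_{j+1})\,\hat g_h(j)=\langle h,C^Tb\rangle. \tag{2}$$

**Lemma 4.** *There is a monotone vector $b^*\ne0$ with $\|C^Tb^*\|^2=\gamma_\Delta\|b^*\|^2$.*

*Proof.* By (1), $C^T$ maps monotone vectors to monotone vectors. So does $C$, because $(Ch)_j$ is the running average of $h_1,\dots,h_j$ with weights $1,\dots,j$. The matrix $CC^T$ has positive entries. Power iteration from the all-ones vector therefore converges to an eigenvector for $\gamma_\Delta$, and all iterates are monotone. ∎

## 3. Analyzing the MIP-formulation for graphs of bounded degree

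### 3.1. A rounding algorithm

Algorithm 1 turns a fractional star partition into an assignment.

> **Algorithm 1: Rounding by pairwise comparison**
>
> **input:** a graph $G$
> **output:** a labeling of $G$
>
> 1. Compute the fractional star partition $w$ of Lemma 2.
> 2. Put $y_{v,e}=\sum_{F\ni e}w_{v,F}$, so that $y_{u,e}+y_{v,e}=1$ for $e=\{u,v\}$. For each edge $e$, fix an end-node $v$ with $y_{v,e}\le1/2$ and call it *light*.
> 3. Draw $\theta_v$ uniformly from $[0,1]$, independently for all nodes.
> 4. Give the edge $e=\{u,v\}$ with light end-node $v$ to $v$ if $\theta_v<2y_{v,e}\theta_u$, and to $u$ otherwise.
> 5. Label the nodes by nonincreasing load.

If all $y_{v,e}$ equal $1/2$, step 4 follows a uniformly random order of the nodes, and $o_v$ is uniform on $\{0,\dots,\deg(v)\}$. This is the fact behind the probabilistic proof of the Caro–Wei bound [6, 15]. The next lemma extends it, as an inequality, to arbitrary fractional solutions.

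**Lemma 5.** *For every monotone $h$ and every node $v$, the load produced by Algorithm 1 satisfies*
$$\mathbb E\,g_h(o_v)\le\sum_Fw_{v,F}\,\hat g_h(|F|).$$

*Proof.* Write $y_e=y_{v,e}$ and $A=\{e\in\delta(v):y_e>0\}$. The other edges are never given to $v$, and they lie in no star at $v$ of positive weight.

Condition on $\theta_v=\theta$. As $G$ is simple, the edges $e\in A$ are then given to $v$ independently, with probabilities
$$q_e(\theta)=\begin{cases}\big(1-\theta/(2y_e)\big)_+&\text{if }y_e\le1/2,\\ 1-2(1-y_e)\theta&\text{if }y_e\ge1/2.\end{cases}$$
For $p\in[0,1]^A$, let $R(p)$ contain each $e\in A$ independently with probability $p_e$, and put $f(p)=\mathbb E\,g_h(|R(p)|)$. Then $f$ is a multilinear polynomial with $f(0)=0$. Its derivative $\partial_ef(p)=\mathbb E\,h_{1+|R(p)\setminus\{e\}|}$ is nonincreasing in every coordinate of $p$. Moreover,
$$\mathbb E\,g_h(o_v)=\int_0^1f(q(\theta))\,d\theta,\qquad \hat g_h(|F|)=2\int_0^1f(t\mathbf 1_F)\,dt\quad(F\subseteq A). \tag{3}$$
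The second identity uses $\int_0^1\binom jit^i(1-t)^{j-i}dt=\frac1{j+1}$. We compare the two integrals in three steps.

*Step 1: a separable lower bound on $f$ that is tight at every $q(\theta)$.* We use the continuous form of the greedy construction for submodular functions (see [1]). Put $Q(s)=s\,q(1)$ for $0\le s\le1$ and $Q(s)=q(2-s)$ for $1\le s\le2$. This curve is continuous, piecewise linear and nondecreasing, and it runs from $0$ to the all-ones vector. Define
$$s_e(t)=\min\{s:Q_e(s)\ge t\},\qquad \rho_e(t)=\int_0^t\partial_ef\big(Q(s_e(\tau))\big)\,d\tau .$$
The integrand is nonincreasing, so $\rho_e$ is concave with $\rho_e(0)=0$.

Let $p\in[0,1]^A$, and let $\wedge$ denote the coordinatewise minimum. Integrating along the curve $Q(s)\wedge p$ gives
$$
\begin{aligned}
f(p)&=\sum_e\int_0^{s_e(p_e)}\partial_ef(Q(s)\wedge p)\,Q_e'(s)\,ds\\
&\ge\sum_e\int_0^{s_e(p_e)}\partial_ef(Q(s))\,Q_e'(s)\,ds=\sum_e\rho_e(p_e).
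\end{aligned} \tag{4}
$$
If $p=Q(s_0)$, then $s_e(p_e)\le s_0$ for all $e$, so (4) is an equality. In particular, equality holds for $p=q(\theta)$.

*Step 2: a single edge.* We claim that
$$\int_0^1\rho_e(q_e(\theta))\,d\theta\le2y_e\int_0^1\rho_e(t)\,dt. \tag{5}$$

- If $y_e\le1/2$, a substitution shows that the two sides are equal.
- If $1/2<y_e<1$, then $q_e(\theta)$ is uniform on $[c,1]$, where $c=2y_e-1$. Concavity gives $\rho_e(ct)\ge c\rho_e(t)$, so $\int_0^c\rho_e\ge c^2\int_0^1\rho_e$. Hence $\frac1{1-c}\int_c^1\rho_e\le(1+c)\int_0^1\rho_e$, which is (5).
- If $y_e=1$, then (5) follows from $\rho_e(t)\ge t\rho_e(1)$.

*Step 3: summing over the stars.* By (3), the equality case of (4), and (5),
$$\mathbb E\,g_h(o_v)\le\sum_e2y_e\int_0^1\rho_e(t)\,dt=\sum_Fw_{v,F}\cdot2\int_0^1\sum_{e\in F}\rho_e(t)\,dt .$$
By (4), the innermost sum is at most $f(t\mathbf 1_F)$. The second identity in (3) completes the proof. ∎

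### 3.2. The exact gap

We use two standard results.

- **Efron–Stein inequality** [5, Theorem 3.1], applied to each coordinate. Let $Z$ be a bounded vector-valued function of independent random variables, and let $Z^{(i)}$ be its value after the $i$-th variable is resampled. Then $\mathbb E\|Z-\mathbb EZ\|^2\le\frac12\sum_i\mathbb E\|Z-Z^{(i)}\|^2$.
- **Shapley–Folkman lemma** [13]. Let $A_1,\dots,A_N\subseteq\mathbb R^\Delta$. Every point of $\sum_i\operatorname{conv}A_i$ can be written as $\sum_ip_i$ with $p_i\in\operatorname{conv}A_i$ for all $i$, and $p_i\in A_i$ for all but at most $\Delta$ indices.

**Theorem 1.** *Let $\Delta\ge2$, and let $G$ have $m$ edges and maximum degree at most $\Delta$.*

1. *The labeling returned by Algorithm 1 has expected value at most $\big(\gamma_\Delta+\frac{\Delta(\Delta+1)}m\big)z_{LP}(G)$.*
2. *If $m\ge6\Delta^5$, then $SL(G)\le\gamma_\Delta\,z_{LP}(G)$.*
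3. *There is a sequence of disjoint unions of cliques, with maximum degree at most $\Delta$ and $m\to\infty$, whose gaps tend to $\gamma_\Delta$.*

*Proof.* Let $b$ be the profile of $w$, let $n$ be the random profile produced in step 4, and put $a=\mathbb En$. Summing Lemma 5 over the nodes and using (2) gives $\langle h,a\rangle\le\langle h,C^Tb\rangle$ for every monotone $h$. The vector $a$ is itself monotone. Taking $h=a$ and applying Cauchy–Schwarz gives
$$\|a\|^2\le\|C^Tb\|^2\le\gamma_\Delta\|b\|^2. \tag{6}$$

*Part 1.* Suppose that a single value $\theta_v$ is decreased. Then $v$ gains some number $r\le\deg(v)$ of edges and loses none, while $r$ of its neighbours lose one edge each. So $n$ changes by $p-p'$, where $p$ is a 0/1 vector with $r$ ones and $p'\ge0$ has entry sum $r$. The squared norm of this change is at most $r+r^2\le(\Delta+1)\deg(v)$.

The Efron–Stein inequality now gives $\mathbb E\|n-a\|^2\le(\Delta+1)m$. By Lemma 1, (6) and Lemma 2, the expected value of the labeling is at most
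$$\frac{\gamma_\Delta\|b\|^2+m}2+\frac{(\Delta+1)m}2\le\Big(\gamma_\Delta+\frac{\Delta(\Delta+1)}m\Big)z_{LP}(G).$$

*Part 2.* We remove almost all randomness without changing the mean $a$. Each node has at most $\Delta^2$ other nodes within distance two. So $V$ can be split into $\Delta^2+1$ classes in which nodes have pairwise distance at least three. We process the classes one at a time and keep all the $\theta_v$ independent.

Let $W$ be the current class. A load $o_u$ depends only on the values $\theta_v$ in the closed neighbourhood of $u$, which contains at most one node of $W$. Hence
$$\mathbb E\big[n\mid(\theta_v)_{v\in W}\big]=f_0+\sum_{v\in W}f_v(\theta_v)$$
for a vector $f_0$ and bounded functions $f_v:[0,1]\to\mathbb R^\Delta$. The mean of $f_v(\theta_v)$ lies in the convex hull of the range of $f_v$.

By the Shapley–Folkman lemma, we can give the $\theta_v$, $v\in W$, new distributions that preserve $\sum_{v\in W}\mathbb Ef_v(\theta_v)$, such that all but $\Delta$ of them are constant. Thus $\mathbb En$ is still $a$.

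After the last class, at most $\Delta(\Delta^2+1)$ of the $\theta_v$ are random. The bound on single changes from Part 1 still holds, so
$$\mathbb E\|n-a\|^2\le\tfrac12\Delta(\Delta^2+1)\cdot\Delta(\Delta+1)\le\Delta^5\le m/6 .$$
As $C_2$ is a submatrix of $C_\Delta$, we have $\gamma_\Delta\ge\gamma_2=(7+\sqrt{13})/9>7/6$. By (6), some assignment therefore satisfies $\|n\|^2+m\le\gamma_\Delta(\|b\|^2+m)$. Lemmas 1 and 2 give the claim.

*Part 3.* Take $b^*$ from Lemma 4. Let $G_t$ consist of $c_j=2\lfloor t(b_j^*-b^*_{j+1})/(j+1)\rfloor$ copies of $K_{j+1}$, for $j=1,\dots,\Delta$. Then $b^\circ_j-b^\circ_{j+1}=c_j(j+1)/2$. So $b^\circ$ is integral, and $b^\circ=tb^*+O(1)$ as $t\to\infty$.

Every labeling induces the loads $0,1,\dots,j$ on a copy of $K_{j+1}$. Its profile is therefore $n_k=\sum_jc_j(j+1-k)_+$, which equals $(C^Tb^\circ)_k$ by (1). Lemmas 1 and 3 give
$$\frac{SL(G_t)}{z_{LP}(G_t)}\ge\frac{\|C^Tb^\circ\|^2+m}{\|b^\circ\|^2+m}.$$
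Since $m=\Theta(t)$, the right-hand side tends to $\gamma_\Delta$. By Part 2, so does the left-hand side. ∎

For fixed $\Delta$ and $\varepsilon>0$, instances with $m<\Delta(\Delta+1)/\varepsilon$ can be solved by enumerating assignments. Part 1 thus gives a randomized polynomial-time algorithm with expected approximation ratio at most $\gamma_\Delta+\varepsilon$. On subcubic graphs this gives the ratio $1.27$.

**Example 1.** Take $2t$ triangles and $3t$ single edges. Then $b^\circ=(6t,3t)$, and every labeling induces the profile $(7t,2t)$. For $t=1$ we get $SL=31$ and $z_{LP}\le27$. As $t$ grows, the resulting lower bound on the gap tends to $53/45\approx1.178$. So the exactness proved in [12] for paths and cycles does not extend to their disjoint unions.

For $\Delta=3$, take $5t$ copies of $K_4$, $4t$ triangles and $10t$ single edges. Then $b^\circ=(26,16,10)t$ and $n=(33,14,5)t$. The limiting bound $1310/1032\approx1.2694$ agrees with $\gamma_3$ to four decimals.

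## 4. Large degrees and the triangle inequalities

### 4.1. The growth of $\gamma_\Delta$

The matrix $C$ is a finite section of a weighted Hardy operator. Corrections of order $1/\ln^2\Delta$ are classical for norms of this kind [16]. We give a direct proof for our matrix.

**Theorem 2.** *We have $\gamma_\Delta<16/9$ for all $\Delta\ge2$, and as $\Delta\to\infty$,*
$$\gamma_\Delta=\frac{16}9-\frac{64\pi^2}{81\ln^2\Delta}+O\Big(\frac1{\ln^3\Delta}\Big).$$

*Proof.* The relation $p=Ch$ is equivalent to $2h_j=(j+1)p_j-(j-1)p_{j-1}$ for all $j$. Hence $\lambda=4/\gamma_\Delta$ is the least eigenvalue of the symmetric tridiagonal matrix $J$ with
$$J_{jj}=(j+1)^2+j^2\ \ (j<\Delta),\qquad J_{\Delta\Delta}=(\Delta+1)^2,\qquad J_{j,j+1}=-j(j+2).$$
With $L=\ln\Delta$, it suffices to show that $\lambda>9/4$ and $\lambda=9/4+\pi^2/L^2+O(L^{-3})$.

Define $c_1=1$ and $c_{j+1}=\frac{2j+3}{2j+4}c_j$, so that $c_j^2=\Theta(1/j)$. For $p_j=c_js_j$, expanding gives
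$$\frac{(Jp)_j}{c_j}=\Big(\frac94+\eta_j\Big)s_j+\alpha_j(s_j-s_{j-1})-\beta_j(s_{j+1}-s_j), \tag{7}$$
where
$$\alpha_j=\frac{(j^2-1)(2j+2)}{2j+1}=j^2+\frac j2+O(1),\qquad\beta_j=j^2+\frac{3j}2,\qquad\eta_j=\frac3{8j+4}.$$
The exception is the last row, where $\beta_\Delta=0$ and $\eta_\Delta=\frac3{8\Delta+4}+\frac{3\Delta}2$. Note that $\alpha_1=0$.

Let $s_j=s(j)$, where $s(x)=\sin(\omega(\ln x+K))$ and $0<\omega\le1$. Then $x^2s''+xs'=-\omega^2s$. For $i=1,2,3$, the $i$-th derivative of $s$ is $O(\omega/x^i)$, uniformly in $K$. Taylor's theorem turns (7) into
$$\frac{(Jp)_j}{c_j}=\Big(\frac94+\omega^2+\eta_j\Big)s_j+O\Big(\frac\omega j\Big)\qquad(j<\Delta), \tag{8}$$
with an absolute implied constant. For $j=1$ this only uses $s_2-s_1=O(\omega)$.

- *Lower bound on $\lambda$.* Let $K\ge2$ be a large absolute constant, and put $\omega=\pi/(L+2K)$. Then $s_j\ge\sin(\omega K)\ge2\omega K/\pi$ for all $j\le\Delta$. As $\eta_j\ge1/(4j)$, the term $\eta_js_j$ dominates the error in (8). In the last row, $(\eta_\Delta-\omega^2)s_\Delta\ge\Delta\omega K/\pi$ dominates $\alpha_\Delta(s_\Delta-s_{\Delta-1})=O(\omega\Delta)$.

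  Thus $p>0$ and $Jp\ge(9/4+\omega^2)p$. The off-diagonal entries of $J$ are nonpositive, so $\lambda$ has a nonnegative eigenvector. Taking the inner product with it gives $\lambda\ge9/4+\pi^2/(L+2K)^2$.

- *Upper bound on $\lambda$.* For large $\Delta$, take $K=0$ and $\omega=\pi/L$. Then $s_\Delta=0$, $0\le s_j\le\omega\ln j$ and $\|p\|^2=\Theta(L)$. By (8),
$$\langle p,Jp\rangle=\Big(\frac94+\omega^2\Big)\|p\|^2+O\Big(\omega^2\sum_j\frac{\ln j+\ln^2j}{j^2}\Big).$$
  The sum is bounded, so $\lambda\le9/4+\pi^2/L^2+O(L^{-3})$. ∎

### 4.2. Graphs of any size and graphs of large girth

The instances of Theorem 1 contain many triangles, so one might expect the triangle inequalities to improve the worst case considerably. For large $\Delta$ they do not.

Let $\Gamma_\Delta$ be the supremum of the gap over all graphs of maximum degree at most $\Delta$, of any size. Let $\Gamma_{\Delta,\ell}$ be the supremum over those with no cycle of length at most $\ell$.

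We need the following fact. For fixed $D\ge3$ and $\ell$, and all large $N$, there is a $D$-regular graph on $2N$ nodes with girth greater than $\ell$ and least adjacency eigenvalue at least $-3\sqrt D$. Indeed, a random $D$-regular graph has the eigenvalue property with probability tending to one [10], and the girth property with probability bounded away from zero [4].

**Theorem 3.** *For all integers $\ell\ge3$ and $36\le r\le\Delta$,*
$$\Big(1-\frac6{\sqrt r}\Big)^2\gamma_{\lfloor\Delta/r\rfloor}\ \le\ \Gamma_{\Delta,\ell}\ \le\ \Gamma_\Delta\ \le\ \gamma_{r\Delta}+\frac4r .$$
*Consequently, as $\Delta\to\infty$, the worst gap of (F2) on graphs of maximum degree at most $\Delta$ is*
$$\frac{16}9-\frac{64\pi^2}{81\ln^2\Delta}+O\Big(\frac{\ln\ln\Delta}{\ln^3\Delta}\Big),$$
*both with and without the triangle inequalities.*

*Proof.* With the triangle inequalities, the worst gap lies between $\Gamma_{\Delta,3}$ and $\Gamma_\Delta$. The second statement therefore follows from the first and Theorem 2, with $r=\lceil\ln^6\Delta\rceil$. For a vector $h$, let $\tilde h$ be obtained by repeating each entry $r$ times.

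*Lower bound.* Take $C$ and $b^*$ in dimension $\Delta'=\lfloor\Delta/r\rfloor$, and put $h=C^Tb^*$. This vector is monotone. For large $t$, let $N_j=\lfloor t(b^*_j-b^*_{j+1})\rfloor$. Let $H_j$ be an $rj$-regular graph on $2N_j$ nodes as described above, omitted if $N_j=0$. Let $G$ be the disjoint union of the $H_j$. By Lemma 3,
$$z_{LP}(G)\le\tfrac12rt^2\|b^*\|^2+O(t). \tag{9}$$

Let $\hat g_k$ denote the function $\hat g_{h'}$ for the vector $h'$ that has $k$ ones followed by zeros. Then $\hat g_k(j)=j$ for $j\le k$, and $\hat g_k(j)=2k-\frac{k(k+1)}{j+1}$ for $j>k$. We claim that every assignment satisfies
$$\sum_{v\in H_j}\min\{o_v,rk\}\ge\Big(1-\frac6{\sqrt r}\Big)rN_j\,\hat g_k(j)\qquad(1\le j,k\le\Delta'). \tag{10}$$
For $j\le k$, the left-hand side is the number $rjN_j$ of edges of $H_j$.

Let $j>k$, and let $T$ be the set of nodes of $H_j$ with load below $rk$. Write $|T|=2N_j\tau$. Splitting $\mathbf 1_T$ into a constant vector and its orthogonal part shows that $T$ spans at least $N_j(rj\tau^2-3\sqrt{rj}\,\tau)$ edges. All of these are given to nodes of $T$. So the left-hand side of (10) is at least
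$$N_j\big(2rk(1-\tau)+rj\tau^2-3\sqrt{rj}\,\tau\big).$$
Minimizing over $\tau$ bounds this from below by
$$N_j\Big(2rk-\frac{(rk+\frac32\sqrt{rj})^2}{rj}\Big)\ge rN_j\Big(2k-\frac{k^2}j-\frac{6k}{\sqrt r}\Big).$$
Now (10) follows from $2k-k^2/j\ge\hat g_k(j)\ge k$.

Multiply (10) by $h_k-h_{k+1}\ge0$ and sum over $j$ and $k$. By (2), the profile $n$ of the assignment satisfies
$$\langle\tilde h,n\rangle\ge\Big(1-\frac6{\sqrt r}\Big)rt\|h\|^2-O(1).$$
We have $\|\tilde h\|^2=r\|h\|^2$ and $\|h\|^2=\gamma_{\Delta'}\|b^*\|^2$. By Cauchy–Schwarz and Lemma 1,
$$SL(G)\ge\frac12\Big(1-\frac6{\sqrt r}\Big)^2\gamma_{\Delta'}\,rt^2\|b^*\|^2-O(t).$$
Comparing with (9) and letting $t\to\infty$ proves the lower bound.

*Upper bound.* Here we use the independent rounding of Bansal et al. [2], with star sizes in place of time. Take $w$ and $b$ from Lemma 2. Give the nodes independent keys in $[0,\Delta]$, where the key of $v$ exceeds $\kappa\in[0,\Delta]$ with probability
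$$X_v(\kappa)=\min\Big\{1,\ 2\sum_Fw_{v,F}\Big(1-\frac\kappa{|F|}\Big)_+\Big\}.$$
Label the nodes by nonincreasing key. Every edge has an end-node with $X_v(0)=1$, and positive keys are almost surely distinct.

For $e=\{u,v\}$, put $P_e=(1-X_u)(1-X_v)$. The inequality $(1-s)_+(1-s')_+\le(1-\frac{s+s'}2)^2$ and Jensen's inequality give
$$P_e(\kappa)\le\Big(\sum w_{v',F}\min\Big\{1,\frac\kappa{|F|}\Big\}\Big)^2\le\sum w_{v',F}\min\Big\{1,\frac\kappa{|F|}\Big\}^2,$$
where both sums run over the stars $(v',F)$ that contain $e$. Hence $\sum_eP_e\le U$ and $X:=\sum_vX_v\le M$, where
$$U(\kappa)=\sum_j(b_j-b_{j+1})\,j\min\Big\{1,\frac\kappa j\Big\}^2,\qquad M(\kappa)=2\sum_j(b_j-b_{j+1})\Big(1-\frac\kappa j\Big)_+ .$$
These functions satisfy $U(0)=M(\Delta)=0$, and $U'=-\kappa M'$ almost everywhere.

The expected payment of $e$ is $1+\sum_{v'\notin e}\int_0^\Delta P_e\,|X'_{v'}|\,d\kappa$. The two terms with $v'\in e$, which are omitted here, sum to at least $1/2$. This is because $P_e\ge(1-X_u-X_v)_+$, and $X_u+X_v$ decreases continuously from at least $1$ to $0$. Summing over the edges and integrating by parts twice gives
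$$SL(G)-\frac m2\le\int_0^\Delta U|X'|=\int_0^\Delta U'X\le\int_0^\Delta U'M=\frac12\int_0^\Delta M^2 .$$

By (1) in dimension $r\Delta$, we have $(C_{r\Delta}^T\tilde b)_k\ge M(k/r)$ for $1\le k\le r\Delta$. As $M$ is nonincreasing and $M(0)=2b_1$,
$$r\int_0^\Delta M^2\le4b_1^2+\|C_{r\Delta}^T\tilde b\|^2\le(4+r\gamma_{r\Delta})\|b\|^2 .$$
Lemma 2 now gives $SL(G)\le(\gamma_{r\Delta}+4/r)\,z_{LP}(G)$. ∎

Since $\ell$ is arbitrary, the conclusion also holds for any family of valid inequalities associated with cycles of bounded length, or with cliques on three or more nodes.

## 5. Caterpillars

A *caterpillar* is a tree in which every node has at most two neighbours that are not leaves. We show that caterpillars form the largest class of trees that is closed under taking subtrees and on which the relaxation is exact.

We use a consequence of the max-flow min-cut theorem [11, Chapter 21]. In a bipartite graph $G$, the largest number of edges in a subgraph of maximum degree at most $k$ equals
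$$\min_{S\subseteq V}\big(k|S|+|E(G-S)|\big). \tag{11}$$

**Theorem 4.** *If every component of $G$ is a caterpillar, then $SL(G)=z_{LP}(G)$. Every tree that is not a caterpillar has a subtree with $SL>z_{LP}$.*

*Proof.* For each $k=1,\dots,\Delta$, take a minimizer $S_k$ of (11). Removing a node of degree at most $k$ from $S_k$ does not increase the objective, so we remove all such nodes. Now $S_k$ contains no leaf. A node of degree at least $k+2$ is adjacent to at least $k$ leaves, so adding it does not increase the objective either. We may thus assume that
$$\{v:\deg(v)\ge k+2\}\subseteq S_k\subseteq\{v:\deg(v)\ge k+1\}.$$

In particular, $S_{k+1}\subseteq S_k$. So there is a labeling in which every $S_k$ receives the first $|S_k|$ labels. Let $n$ be the profile it induces. Let $B_k$ be a largest edge set of maximum degree at most $k$, and take $w$ and $b$ from Lemma 2. Then
$$\sum_{j\le k}n_j=\sum_v\min\{o_v,k\}\le k|S_k|+|E(G-S_k)|=|B_k|,$$
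and
$$|B_k|=\sum_{(v,F)}w_{v,F}|F\cap B_k|\le\sum_{(v,F)}w_{v,F}\min\{|F|,k\}=\sum_{j\le k}b_j .$$
Both profiles are nonincreasing with sum $m$, so $b$ majorizes $n$. As $\psi$ is convex, Karamata's inequality and Lemmas 1 and 2 give
$$SL(G)\le\sum_j\psi(n_j)\le\sum_j\psi(b_j)\le z_{LP}(G).$$

A tree that is not a caterpillar contains the tree obtained from $K_{1,3}$ by subdividing each edge once. For this subtree, Lemma 3 gives $z_{LP}\le\psi(7/2)+\psi(2)+\psi(1/2)=11.5$. An assignment in which the centre has load three has profile $(4,1,1)$. Every other assignment has $n_1+n_2=6$. In both cases $\sum_j\psi(n_j)\ge12$, so $SL\ge12$. ∎

## 6. Conclusions

On graphs with maximum degree at most $\Delta$ and at least $6\Delta^5$ edges, the worst-case ratio between the optimum and the LP bound of (F2) is exactly $\gamma_\Delta$, and it is approached by disjoint unions of cliques. As $\Delta$ grows, the worst gap falls short of $16/9$ by $(64\pi^2/81+o(1))/\ln^2\Delta$, with or without the triangle inequalities. The exactness results of [12] extend to caterpillars, and to no larger subtree-closed class of trees.

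Three questions remain open:

i) Does the bound $\gamma_\Delta$ also hold for graphs with fewer than $6\Delta^5$ edges? For these we proved only the weaker bounds of Theorem 1(1) and Theorem 3.

ii) What is the worst gap on connected graphs? It is $1$ for $\Delta=2$ by [12], whereas our extremal graphs are disconnected.

iii) What is the exact gap with the triangle inequalities for small degrees, in particular for subcubic graphs?
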